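\documentclass[11pt]{article}

\usepackage[top=25mm,bottom=30mm,left=30mm,right=30mm]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{enumerate}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Convex Programming Based Clustering \\ Down to the Optimal Gap Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Spectral clustering is usually analyzed on well-clustered graphs, in which the ratio $\Upsilon$ of the $(k+1)$th Laplacian eigenvalue to the $k$-way conductance is large. We determine how large this ratio must be for a polynomial-time algorithm to find $k$ disjoint clusters whose conductance is within a constant factor of the minimum. The threshold is $2$, for every $k \ge 2$. If $\Upsilon > 2$, an algorithm based on convex programming achieves the factor $O((1-2/\Upsilon)^{-10})$, whatever the number and the sizes of the clusters. It also returns a $k$-way partition that approximates the normalized cut within a factor of the same order. For the largest conductance, the factor can be made to tend to $1$ as $\Upsilon$ grows. Below the threshold, achieving any constant factor is NP-hard under the Small-Set Expansion Hypothesis. The algorithm rests on a rounding theorem that holds for every graph: a symmetric substochastic kernel whose rows have total variation at most $t$, and which has $k$ singular values of at least $1/2$, yields $k$ disjoint clusters of conductance $O(t)$.
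\end{abstract}

\section{Introduction} \label{Sec: intro}

Graph clustering asks for $k$ groups of nodes, each of which is only weakly attached to the rest of the graph. The usual measure of attachment is the conductance $\phi(S)$ of a group $S$, the fraction of its volume that leaves it. The $k$-way conductance $\phi_k(G)$ is the minimum of $\max_i \phi(S_i)$ over all partitions $\{S_1, \ldots, S_k\}$ of the nodes. Replacing the maximum by the sum gives the normalized cut of Shi and Malik \cite{Shi00}.

Spectral clustering approaches these problems through the bottom $k$ eigenvectors of the normalized Laplacian. Peng, Sun and Zanetti \cite{Pen17} explained its success in terms of the gap
\begin{equation*}
 \Upsilon = \frac{\lambda_{k+1}}{\phi_k(G)},
\end{equation*}
where $\lambda_{k+1}$ is the $(k+1)$th smallest eigenvalue. They proved that grouping the embedded nodes by $k$-means approximates an optimal partition when $\Upsilon = \Omega(k^3)$. Later work reduced the requirement to $\Omega(k)$ \cite{Miz21} and to a sufficiently large constant \cite{Sin16, Mac22}. Mizutani \cite{Miz18} replaced $k$-means by convex programming and obtained clusters of minimal conductance, under a stronger requirement that depends on the degrees of the graph. He asked whether the range of $\Upsilon$ can be improved.

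These results leave a basic question. What is the smallest gap that allows an efficient algorithm to find clusters of nearly minimal conductance? The analyses above are perturbative. They need the bottom eigenspace to be close to the span of the cluster indicators, so that the embedded nodes already form $k$ visible groups. For a small gap the two subspaces are only guaranteed to be weakly correlated, and a different method is required.

\subsection{Our Contributions}

We present an algorithm, called KERN because it optimizes over kernels, and use it to answer this question for constant-factor approximation.

\begin{itemize}
 \item We show that $\Upsilon > 2$ suffices (Theorem \ref{Theo: main}). In polynomial time we find $k$ disjoint clusters that are optimal up to a factor depending on $\Upsilon$ alone. One output serves simultaneously for the maximum, the sum and every other symmetric norm of the conductances, and it extends to a partition that approximates the normalized cut. For the maximum, a refinement brings the factor down to $1 + O(\Upsilon^{-1/2})$ (Theorem \ref{Theo: large gap}).

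 \item We show that the constant $2$ is optimal for every $k \ge 2$, assuming the Small-Set Expansion Hypothesis (Theorem \ref{Theo: hardness}). The transition is abrupt. Just below $2$, the number of good clusters that can be found is about $k/2$, and above $2$ it is $k$. We also show that no constant gap permits a constant-factor approximation of the maximum if the clusters must cover every node. Allowing unassigned nodes is therefore necessary for that objective.

 \item We remove the need for a gap at the index $k+1$ (Theorem \ref{Theo: general}). For example, $\lambda_{100k} \ge 3\phi_k(G)$ suffices to find $0.99k$ disjoint clusters of conductance $O(\phi_k(G))$ in polynomial time.

 \item We prove the rounding theorem behind these results (Theorem \ref{Theo: rounding}). It turns large singular values of a kernel into equally many disjoint clusters. Unlike a higher-order Cheeger inequality, it loses neither a square root nor a function of $k$.
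\end{itemize}

Section \ref{Sec: prelim} fixes the terminology. Section \ref{Sec: algorithm} describes KERN, states the results and compares them with earlier work. Section \ref{Sec: analysis} analyzes the algorithm step by step, and Section \ref{Sec: hardness} proves the lower bounds. The refinement for large gaps is treated in the Appendix.

\medskip \noindent
{\it Notation.}
The indicator function of a set $S$ is $\one_S$. A norm on $\Real^k$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone in the absolute values of the coordinates. All constants hidden in $O(\cdot)$ are absolute.

\section{Preliminaries} \label{Sec: prelim}

\subsection{Graphs and Laplacians}

A graph $G$ has the node set $V = \{1, \ldots, n\}$ and symmetric nonnegative rational weights $w(u,v)$. Loops are allowed, and every degree $d_u = \sum_v w(u,v)$ is positive. For functions on $V$ we use the inner product $\ip{f}{g} = \sum_u d_u f(u) g(u)$ and its norm $\|f\|$. The \emph{energy} and the \emph{total variation} of $f$ are
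\begin{equation*}
 \EC(f) = \sum_{u<v} w(u,v)(f(u)-f(v))^2
 \quad \mbox{and} \quad
 \TV(f) = \sum_{u<v} w(u,v)\,|f(u)-f(v)|.
\end{equation*}
Let $0 = \lambda_1 \le \cdots \le \lambda_n$ be the eigenvalues of the normalized Laplacian. Dividing the $u$th entry of its orthonormal eigenvectors by $\sqrt{d_u}$ gives orthonormal \emph{eigenfunctions} $f_1, \ldots, f_n$ with $\EC(f) = \sum_i \lambda_i \ip{f}{f_i}^2$. We write $\Pi_r$ for the orthogonal projection onto the span of $f_1, \ldots, f_r$.

\subsection{Conductance}

For disjoint sets $S$ and $S'$, let $w(S,S')$ be the total weight between them. Put $\mu(S) = \sum_{u \in S} d_u$ and $\partial(S) = w(S, V \setminus S)$. A \emph{cluster} is a nonempty set $S \subseteq V$, and its conductance is $\phi(S) = \partial(S)/\mu(S) \le 1$. A cluster has conductance zero exactly when it is a union of connected components. Every other cluster has conductance at least
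\begin{equation*}
 \omega := \frac{\min\{w(u,v) : w(u,v) > 0\}}{\mu(V)}.
\end{equation*}
Note that $\log(1/\omega)$ is polynomial in the size of the input.

A \emph{$k$-family} consists of $k$ pairwise disjoint clusters. It is a \emph{$k$-way partition} if it covers $V$. The minimum of $\max_i \phi(S_i)$ is denoted by $\rho_k(G)$ when taken over $k$-families, and by $\phi_k(G)$ when taken over $k$-way partitions. The \emph{normalized cut} of a partition is $\sum_i \phi(S_i)$. For $k < n$ we define
\begin{equation*}
 \Upsilon := \frac{\lambda_{k+1}}{\phi_k(G)}
 \quad \mbox{and} \quad
 \Upsilon_* := \frac{\lambda_{k+1}}{\rho_k(G)},
\end{equation*}
with the value $\infty$ if the denominator vanishes. Clearly $\Upsilon_* \ge \Upsilon$. Our algorithms need only a lower bound on $\Upsilon_*$, while our hardness results hold even under a lower bound on $\Upsilon$.

The following standard estimate underlies the structure theorems of \cite{Pen17, Sin16, Miz21}. It is the only property of the eigenfunctions that we use.

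\begin{lemm} \label{Lemm: structure}
 Let $S_1, \ldots, S_k$ be disjoint clusters of conductance at most $\rho$, and let $\lambda_{r+1} > 0$. Every $h$ in the span of $\one_{S_1}, \ldots, \one_{S_k}$ satisfies
 \begin{equation*}
  \|h - \Pi_r h\|^2 \le \frac{2\rho}{\lambda_{r+1}} \|h\|^2.
 \end{equation*}
 For $h = \one_{S_i}$ the factor $2$ can be omitted.
\end{lemm}
\begin{proof}
 We have $\lambda_{r+1}\|h - \Pi_r h\|^2 \le \EC(h)$. If $h = \sum_i c_i \one_{S_i}$, the inequality $(x-y)^2 \le 2x^2 + 2y^2$ gives $\EC(h) \le 2\sum_i c_i^2 \partial(S_i) \le 2\rho\|h\|^2$. Finally, $\EC(\one_{S_i}) = \partial(S_i) \le \rho\|\one_{S_i}\|^2$.
\end{proof}

Suppose that $f \ge 0$ takes the positive values $s_1 < \cdots < s_j$. Its \emph{level sets} are $T_i = \{v : f(v) \ge s_i\}$. With $s_0 = 0$, we have the coarea formula
\begin{equation} \label{Eq: coarea}
 f = \sum_i (s_i - s_{i-1})\one_{T_i}
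 \quad \mbox{and} \quad
 \TV(f) = \sum_i (s_i - s_{i-1})\,\partial(T_i).
\end{equation}

\subsection{Smooth Kernels}

Let $Y = (y_{uv})$ be a symmetric $n \times n$ matrix with nonnegative entries. We view its $u$th row as a function $y_u$ on $V$. We call $Y$ a \emph{$t$-smooth kernel} if
\begin{equation*}
 \ip{y_u}{\one_V} \le 1 \quad \mbox{and} \quad \TV(y_u) \le t \quad \mbox{for every } u \in V.
\end{equation*}
A kernel acts on functions by $(Yf)(u) = \ip{y_u}{f}$. This operator is self-adjoint, and the singular values of $Y$ are always those of this operator.

\section{Algorithm and Analysis Results} \label{Sec: algorithm}

\subsection{Outline of KERN} \label{Subsec: outline}

Consider a $k$-family $\{S_1, \ldots, S_k\}$ with conductances at most $\rho$, and set
\begin{equation} \label{Eq: ideal}
 y_{uv} = \begin{cases} 1/\mu(S_i) & \mbox{if } u, v \in S_i \mbox{ for some } i, \\ 0 & \mbox{otherwise.} \end{cases}
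\end{equation}
This kernel is the orthogonal projection onto the span of the indicators. The row of a node of $S_i$ has total variation $\phi(S_i)$, so the kernel is $\rho$-smooth. Smoothness is a convex constraint, and it can be written down without knowing the clusters or their volumes. If $\lambda_{k+1} > 2\rho$, Lemma \ref{Lemm: structure} implies that the kernel is positive definite on the bottom $k$-dimensional eigenspace. This is a convex constraint as well. Hence we can compute a smooth kernel with $k$ singular values bounded away from zero.

The difficulty lies in the rounding. When the gap is near $2$, the computed kernel may be far from every kernel of the form (\ref{Eq: ideal}). The level sets of its rows supply clusters of small conductance, but they overlap and their volumes may be very different. We must make them disjoint without losing even one of the $k$ dimensions.

KERN does this in two passes. The first pass builds disjoint \emph{cells} so that each level set is almost covered by cells no larger than itself. The second pass cuts each cell along level sets into at most $m$ \emph{parts}, where $m$ does not depend on $k$. If a cell yields fewer than $m$ parts, its parts describe all the level sets inside it up to a small error, so it accounts for at most one large singular value per part. If it yields $m$ parts, we stop describing it. Such a cell contributes at most $1$ to a suitable sum of squared singular values, and its $m$ parts pay for this contribution. Consequently there are at least as many parts as large singular values.

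\subsection{Description of the Algorithm}

We let the number $r$ of eigenfunctions differ from the number $\ell$ of clusters sought. The basic case is $\ell = r = k$. For a kernel $Y$, let $\nu_1(Y) \ge \cdots \ge \nu_r(Y)$ be the eigenvalues of the symmetric matrix $(\ip{f_i}{Yf_j})_{i,j \le r}$. For $\ell \le r$ and $0 < \sigma \le 1$, consider the following problem in the variables $Y$ and $t$:
\begin{equation*}
\begin{array}{lll}
 \Prob(r,\ell,\sigma): & \mbox{minimize} & t, \\
 & \mbox{subject to} & Y \mbox{ is a $t$-smooth kernel and } t \ge \omega, \\
 & & \nu_\ell(Y) + \cdots + \nu_r(Y) \ge (r-\ell+1)\sigma.
\end{array}
\end{equation*}
The sum of a fixed number of the smallest eigenvalues is a concave function of a symmetric matrix. Thus $\Prob(r,\ell,\sigma)$ is a convex program.

\begin{algorithm}
 \caption{KERN: Clustering by rounding a smooth kernel}
 \label{Alg: KERN}
 \smallskip
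 Input: a graph $G$, integers $1 \le \ell \le r < n$, and $\sigma \in (0,1]$. \\
 Output: a family of disjoint clusters.
 \begin{enumerate}[1.]
  \item Compute $f_1, \ldots, f_r$ and an optimal solution $(Y,t)$ of $\Prob(r,\ell,\sigma)$. Stop if the problem is infeasible.

  \item Set
  \begin{equation*}
   \epsilon = \frac{\sigma^2}{144}, \qquad \Phi = \frac{4t}{\sigma^2\epsilon}, \qquad m = \left\lceil \frac{16}{\sigma^2} \right\rceil.
  \end{equation*}
  Let $\TC$ consist of those level sets $T$ of the rows of $Y$ that satisfy $\phi(T) \le \epsilon\Phi$.

  \item Set $Z = \emptyset$. For each $T \in \TC$, in nondecreasing order of volume, find a set $A \subseteq T \setminus Z$ that minimizes
  \begin{equation*}
   J(A) = w(A, V \setminus (Z \cup A)) + \epsilon\, w(A,Z) - \Phi\mu(A).
  \end{equation*}
  If $A \neq \emptyset$, declare it a cell and replace $Z$ by $Z \cup A$.

  \item Treat each cell $A$ as follows. Start with the single part $A$, and scan the sets $T \in \TC$ in nondecreasing order of $c_A(T) = w(A \cap T, A \setminus T)$. For the current $T$, as long as $A$ has fewer than $m$ parts and some part $P$ satisfies
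  \begin{equation*}
   \min\{\mu(P \cap T), \mu(P \setminus T)\} > \frac{c_A(T)}{m\Phi},
  \end{equation*}
  replace $P$ by $P \cap T$ and $P \setminus T$. Return the parts of all the cells.
 \end{enumerate}
\end{algorithm}

The steps of KERN are listed in Algorithm \ref{Alg: KERN}. The collection $\TC$ has at most $n^2$ members. The function $J$ is the sum of a cut function on $V \setminus Z$ and a linear term, so Step 3 needs one minimum cut computation per member. Step 4 performs fewer than $n$ splits in total.

\begin{remark}
 We describe Step 1 as if it were exact. It is enough to carry it out to an accuracy that is a fixed power of $\omega\sigma/n$, which takes polynomial time \cite{Gro88}. Indeed, the eigenfunctions enter only through Lemma \ref{Lemm: structure}, in cases where $\lambda_{r+1} \ge \omega$. The kernel enters only through its smoothness and its singular values. Small errors are absorbed by rescaling $Y$ and changing $t$ and $\sigma$ by constant factors.
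\end{remark}

\subsection{Results of Performance Analysis}

Our main result covers every gap above $2$.

\begin{theo} \label{Theo: main}
 There is a deterministic polynomial-time algorithm with the following property. Given $G$ and $k$ with $\Upsilon_* > 2$, it returns a $k$-family $\{A_1, \ldots, A_k\}$ such that, with $\delta = 1 - 2/\Upsilon_*$,
 \begin{equation*}
  N(\phi(A_1), \ldots, \phi(A_k)) \le O(\delta^{-10}) \cdot N(\phi(S_1), \ldots, \phi(S_k))
 \end{equation*}
 for every symmetric norm $N$ and every $k$-family $\{S_1, \ldots, S_k\}$. In particular,
 \begin{equation*}
  \max_i \phi(A_i) \le O(\delta^{-10})\,\rho_k(G) \le O(\delta^{-10})\,\phi_k(G).
 \end{equation*}
 The algorithm also returns a $k$-way partition whose normalized cut is at most $O(\delta^{-10})$ times the minimum.
\end{theo}

Here $k$ is part of the input, and the polynomial bounding the running time depends on neither $k$ nor $\delta$. The next theorem gives the matching lower bound. The Small-Set Expansion Hypothesis \cite{Rag10} is recalled in Section \ref{Sec: hardness}.

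\begin{theo} \label{Theo: hardness}
 Assume the Small-Set Expansion Hypothesis and $\mathrm{P} \neq \mathrm{NP}$, and fix $C \ge 1$.
 \begin{enumerate}[{\normalfont (a)}]
  \item Fix integers $2 \le q \le k$ and a number $\Upsilon_0 < q/(q-1)$. Write $k = sq + e$ with $0 \le e < q$. No polynomial-time algorithm finds, in every graph with $\Upsilon \ge \Upsilon_0$, an $(s+e+1)$-family with conductances at most $C\phi_k(G)$.
  \item There is a $k$ such that the following holds for every fixed $\Upsilon_0$. No polynomial-time algorithm finds, in every graph with $\Upsilon \ge \Upsilon_0$, a $k$-way partition with conductances at most $C\phi_k(G)$.
 \end{enumerate}
\end{theo}

For $q = 2$ we have $s+e+1 = \lceil k/2 \rceil + 1 \le k$. Hence part (a) shows that the constant $2$ in Theorem \ref{Theo: main} cannot be lowered for any $k \ge 2$. This applies to the normalized cut too, since for fixed $k$ the sum and the maximum differ by a constant factor. Part (b) explains why the bound on the maximum is stated for families. For families, the approximation becomes exact in the limit of a large gap.

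\begin{theo} \label{Theo: large gap}
 If $\Upsilon_* \ge 3$, a $k$-family with conductances at most $(1 + O(\Upsilon_*^{-1/2}))\,\rho_k(G)$ can be found in polynomial time.
\end{theo}

Theorems \ref{Theo: main} and \ref{Theo: large gap} are derived from the following statement, in which the gap may occur at any index.

\begin{theo} \label{Theo: general}
 There is a deterministic polynomial-time algorithm that takes $G$ and $1 \le \ell \le r < n$ with $\lambda_{r+1} > 0$, and returns an $\ell$-family with the following property. If $\ell \le k \le r$ and
 \begin{equation} \label{Eq: sigma}
  \sigma_* := \frac{1}{r-\ell+1}\left( k-\ell+1 - \min\{2(k-\ell+1),\, k\}\,\frac{\rho_k(G)}{\lambda_{r+1}} \right) > 0,
 \end{equation}
 then every cluster in the family has conductance at most $O(\sigma_*^{-10})\,\rho_k(G)$.
\end{theo}

\begin{coro} \label{Coro: regimes}
 Let $0 < \xi < 1$ and $k \le r < n$. The following can be found in polynomial time.
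 \begin{enumerate}[{\normalfont (a)}]
  \item If $\Upsilon_* \ge \Upsilon_0 > 1$, at least $(1 - 1/\Upsilon_0 - \xi)k$ disjoint clusters of conductance $O(\xi^{-10})\,\rho_k(G)$.
  \item If $\lambda_{r+1} \ge 3\rho_k(G)$, a $k$-family with conductances $O((r-k+1)^{10})\,\rho_k(G)$, and also at least $(1-\xi)k$ disjoint clusters of conductance $O((r/(\xi k))^{10})\,\rho_k(G)$.
 \end{enumerate}
\end{coro}

As $\Upsilon_0$ approaches $q/(q-1)$ from below, the fraction $1 - 1/\Upsilon_0$ in part (a) tends to $1/q$. Theorem \ref{Theo: hardness}(a) shows that no larger fraction is achievable there. In particular, the achievable fraction is zero for gaps up to $1$, tends to $1/2$ as the gap rises to $2$, and equals $1$ beyond $2$.

The algorithmic results all rest on the following rounding theorem, which makes no assumption on the graph.

\begin{theo} \label{Theo: rounding}
 Let $t > 0$ and $0 < \sigma \le 1$. Let $Y$ be a $t$-smooth kernel with at least $\ell$ singular values that are at least $\sigma$. Then Steps 2--4 of KERN return at least $\ell$ disjoint clusters, each of conductance at most $5 \cdot 10^7\, t/\sigma^{10}$.
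\end{theo}

\begin{coro} \label{Coro: characterization}
 Let $\kappa_k(G)$ be the infimum of those $t$ for which some $t$-smooth kernel has $k$ singular values that are at least $1/2$. For every graph and every $k \le n$,
 \begin{equation*}
  \kappa_k(G) \le \rho_k(G) \le 10^{11}\kappa_k(G).
 \end{equation*}
\end{coro}

\subsection{Related Work}

For $\Upsilon = \Omega(k^3)$, Peng et al.\ \cite{Pen17} bounded the conductances produced by $k$-means based spectral clustering by $1.1\phi_k(G) + O(k^3/\Upsilon)$. As an approximation factor this is $O(k^3/\lambda_{k+1})$, which is unbounded even for fixed $k$ and $\Upsilon$. Kolev and Mehlhorn \cite{Kol16} and Mizutani \cite{Miz21} improved the dependence on $k$. Macgregor and Sun \cite{Mac22} bounded the total misclassified volume for almost balanced clusters under a large constant gap. The algorithm ELLI of Mizutani \cite{Miz18} returns an exactly optimal partition once $\Upsilon$ exceeds a threshold determined by $k$ and the degrees.

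The closest result for general $k$ is due to Sinop \cite{Sin16}. When $\Upsilon$ exceeds a sufficiently large constant, his algorithm finds a partition whose indicator subspace is close to the optimal one in spectral norm, with no restriction on cluster sizes. That guarantee concerns the distance to the optimal clusters and is perturbative. Theorem \ref{Theo: main} concerns the objective value and holds down to the hardness threshold.

The closest result for small gaps is due to Guruswami and Sinop \cite{Gur13}. They approximate the sparsest cut within a constant factor as soon as $\lambda_r$ exceeds the suitably normalized optimum by a fixed factor greater than one. Thus, for $k = 2$, a constant factor above the threshold was already known, with a better dependence on $\delta$ than ours. Their running time is exponential in $r$, as is that of subspace enumeration \cite{Aro15}. For $k$ clusters one needs $r > k$, so enumeration costs time exponential in $k$. For a single cut, Deshpande, Harsha and Venkat \cite{Des16} obtain the factor $O(\sqrt{r})$ in polynomial time. Corollary \ref{Coro: regimes}(b) is a multiway counterpart in which only $r-k$ or $r/k$ matters.

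Without a gap, Louis and Makarychev \cite{Lou14} find $(1-\xi)k$ clusters within a factor of order $\sqrt{\log n \log k}$ for fixed $\xi$. The higher-order Cheeger inequality of Lee, Oveis Gharan and Trevisan \cite{Lee14}, in the sharp form due to Li \cite{Li26}, gives $\rho_k(G) = O(\sqrt{\lambda_k \log k})$. The square root prevents it from giving a bounded approximation factor. Decompositions that also control the connectivity inside the clusters are studied in \cite{Ove14, Sun26}.

Several of our ingredients have precedents. The matrix (\ref{Eq: ideal}) is the variable relaxed by Peng and Wei \cite{Pen07} for $k$-means. Minimum cuts are used to trim or improve a cluster in \cite{Lan04, And08, Sar19}, and scanning sets in order of size is borrowed from Vitali-type covering lemmas. Growing a family by splitting a member or adding a new one appears in \cite{Ove14}. The uncrossing in the Appendix is that of Svitkina and Tardos \cite{Svi04}. Theorem \ref{Theo: hardness}(b) adapts a gadget of Bansal et al.\ \cite{Ban14} for min-max multiway cut.

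\section{Analysis of the Algorithm} \label{Sec: analysis}

\subsection{Step 1}

\begin{prop} \label{Prop: step 1}
 Let $\ell \le k \le r < n$ and $\lambda_{r+1} > 0$. Suppose that $\rho_k(G) > 0$ and $0 < \sigma \le \sigma_*$, where $\sigma_*$ is given by (\ref{Eq: sigma}). Then $\Prob(r,\ell,\sigma)$ is feasible, with optimal value at most $\rho_k(G)$. Every feasible $Y$ has at least $\ell$ singular values that are at least $\sigma$.
\end{prop}
\begin{proof}
 Write $\rho = \rho_k(G)$ and $\lambda = \lambda_{r+1}$. Let $Y$ be the kernel (\ref{Eq: ideal}) of a $k$-family that attains $\rho$. It is $\rho$-smooth, and $\rho \ge \omega$. Since $Y$ and $\Pi_r$ are orthogonal projections, $\Pi_r Y \Pi_r$ and $Y \Pi_r Y$ have the same nonzero eigenvalues. Hence $\nu_1(Y), \ldots, \nu_k(Y)$ are the eigenvalues of $Y \Pi_r Y$ on the span of the indicators, and the other $\nu_i(Y)$ vanish. By Lemma \ref{Lemm: structure}, these $k$ eigenvalues lie in $[1 - 2\rho/\lambda, 1]$ and their sum is at least $k(1 - \rho/\lambda)$. Therefore
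 \begin{equation*}
  \sum_{i=\ell}^r \nu_i(Y) \ge \max\left\{ (k-\ell+1)\Bigl(1 - \frac{2\rho}{\lambda}\Bigr),\ k\Bigl(1 - \frac{\rho}{\lambda}\Bigr) - (\ell-1) \right\} = (r-\ell+1)\sigma_*,
 \end{equation*}
 and $(Y,\rho)$ is feasible.

 Any feasible $Y$ has $\nu_\ell(Y) \ge \sigma$. Thus $\ip{f}{Yf} \ge \sigma\|f\|^2$, and hence $\|Yf\| \ge \sigma\|f\|$, on a subspace of dimension $\ell$.
\end{proof}

In the analysis of Steps 2--4, the kernel $Y$ is as in Theorem \ref{Theo: rounding}. We fix an $\ell$-dimensional subspace $U$ on which $\|Yf\| \ge \sigma\|f\|$.

\subsection{Step 2}

The sets in $\TC$ admit a fractional packing that detects every function in $U$.

\begin{prop} \label{Prop: step 2}
 There are weights $p_T \ge 0$ for $T \in \TC$ such that
 \begin{equation} \label{Eq: packing}
  \sum_{T \ni v} p_T \le 1 \quad \mbox{for every } v \in V,
 \end{equation}
 and
 \begin{equation} \label{Eq: frame}
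  \sum_{T \in \TC} p_T \frac{\ip{\one_T}{f}^2}{\mu(T)} \ge \frac{\sigma^2}{4}\|f\|^2 \quad \mbox{for every } f \in U.
 \end{equation}
\end{prop}
\begin{proof}
 By (\ref{Eq: coarea}), each row is a nonnegative combination $y_u = \sum_T c_{uT}\one_T$ of its level sets, with
 \begin{equation*}
  \sum_T c_{uT}\mu(T) \le 1 \quad \mbox{and} \quad \sum_T c_{uT}\partial(T) \le t.
 \end{equation*}
 For $T \in \TC$, put $p_T = \sum_u d_u c_{uT}$. The symmetry of $Y$ gives $\sum_u d_u y_{uv} \le 1$ for every $v$, and this implies (\ref{Eq: packing}).

 Write $y_u = y'_u + y''_u$, where $y'_u$ collects the terms with $T \in \TC$. Let $Y'$ and $Y''$ be the operators with these rows. A level set outside $\TC$ has conductance greater than $\epsilon\Phi = 4t/\sigma^2$, so $\ip{y''_u}{\one_V} \le \sigma^2/4$. By the Cauchy--Schwarz inequality,
 \begin{equation*}
  \|Y''f\|^2 = \sum_u d_u \ip{y''_u}{f}^2 \le \frac{\sigma^2}{4}\sum_u d_u \ip{y_u}{f^2} \le \frac{\sigma^2}{4}\|f\|^2.
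 \end{equation*}
 It follows that $\|Y'f\| \ge (\sigma/2)\|f\|$ for $f \in U$. Applying the Cauchy--Schwarz inequality once more, with $\sum_T c_{uT}\mu(T) \le 1$, we obtain
 \begin{equation*}
  \|Y'f\|^2 = \sum_u d_u \Bigl( \sum_{T \in \TC} c_{uT}\ip{\one_T}{f} \Bigr)^2
  \le \sum_u d_u \sum_{T \in \TC} c_{uT}\frac{\ip{\one_T}{f}^2}{\mu(T)}.
 \end{equation*}
 The last expression is the left side of (\ref{Eq: frame}).
\end{proof}

\subsection{Step 3}

The cells have two properties. The boundary of a cell cannot concentrate on a small and weakly attached subset, and each member of $\TC$ is almost covered by cells no larger than itself.

\begin{prop} \label{Prop: step 3}
 The cells are pairwise disjoint and satisfy the following.
 \begin{enumerate}[{\normalfont (a)}]
  \item If $A$ is a cell and $X \subseteq A$, then $\epsilon\, w(X, V \setminus A) \le \Phi\mu(X) + w(X, A \setminus X)$.
  \item For every $T \in \TC$, the nodes of $T$ that lie in no cell of volume at most $\mu(T)$ have total volume at most $2\epsilon\mu(T)$.
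 \end{enumerate}
\end{prop}
\begin{proof}
 Disjointness is clear. For a cell $A$, let $Z_A$ be the union of the cells created before it. For $X \subseteq A$, the inequality $J(A) \le J(A \setminus X)$ reads
 \begin{equation} \label{Eq: minimality}
  w(X, V \setminus (Z_A \cup A)) + \epsilon\, w(X, Z_A) \le \Phi\mu(X) + w(X, A \setminus X).
 \end{equation}
 Since $\epsilon \le 1$, this proves (a).

 For (b), consider the moment at which $T$ is processed. Let $Z$ be the current union of cells, let $R = T \setminus Z$, and let $A \subseteq R$ be the chosen minimizer, which may be empty. From $-\Phi\mu(A) \le J(A) \le J(R)$ we get
 \begin{equation} \label{Eq: loss}
  \Phi\mu(R \setminus A) \le w(R, V \setminus (Z \cup T)) + \epsilon\, w(R, Z \setminus T) + \epsilon\, w(R, Z \cap T).
 \end{equation}
 For each earlier cell $A'$, the set $R$ lies outside $Z_{A'} \cup A'$. Apply (\ref{Eq: minimality}) to $A'$ with $X = A' \cap T$ and sum over the earlier cells. This yields
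 \begin{equation*}
  w(R, Z \cap T) \le \Phi\mu(T) + w(Z \cap T, Z \setminus T).
 \end{equation*}
 The three quantities $w(R, V \setminus (Z \cup T))$, $w(R, Z \setminus T)$ and $w(Z \cap T, Z \setminus T)$ count disjoint sets of edges leaving $T$. Hence (\ref{Eq: loss}) gives
 \begin{equation*}
  \Phi\mu(R \setminus A) \le \partial(T) + \epsilon\Phi\mu(T) \le 2\epsilon\Phi\mu(T).
 \end{equation*}
 Every node of $T$ outside $R \setminus A$ now belongs to a cell. Every cell created so far is contained in $T$ or in an earlier member of $\TC$, so its volume is at most $\mu(T)$.
\end{proof}

\subsection{Step 4}

We call a cell \emph{full} if it ends with $m$ parts, and \emph{resolved} otherwise.

\begin{prop} \label{Prop: step 4}
 \begin{enumerate}[{\normalfont (a)}]
  \item Every part has conductance at most $2m^2\Phi/\epsilon$.
  \item If $A$ is a resolved cell and $T \in \TC$, then the final parts $P$ of $A$ satisfy
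  \begin{equation*}
   \sum_P \min\{\mu(P \cap T), \mu(P \setminus T)\} \le \frac{c_A(T)}{\Phi}.
  \end{equation*}
 \end{enumerate}
\end{prop}
\begin{proof}
 Let $P$ be a part of a cell $A$. We claim that $w(P, A \setminus P) \le m(m-1)\Phi\mu(P)$. This is trivial if $P = A$. Otherwise $P$ was created by a split along some $T$, and so $c_A(T) < m\Phi\mu(P)$. At that point at most $m-1$ splits had been made in $A$, including this one. By the order of the scan, each of them cut edges of total weight at most $c_A(T)$. Every edge between $P$ and $A \setminus P$ was cut by one of them, which proves the claim. Proposition \ref{Prop: step 3}(a) now gives
 \begin{equation*}
  \partial(P) \le \Bigl(1 + \frac{1}{\epsilon}\Bigr) w(P, A \setminus P) + \frac{\Phi}{\epsilon}\mu(P) \le \frac{2m^2\Phi}{\epsilon}\mu(P).
 \end{equation*}

 For (b), consider the moment at which the scan leaves $T$. There are fewer than $m$ parts and none of them can be split. Hence the sum over the current parts is at most $m \cdot c_A(T)/(m\Phi)$. Later splits cannot increase the sum, because $\min\{x,y\} + \min\{x',y'\} \le \min\{x+x', y+y'\}$.
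\end{proof}

\subsection{Proofs of Theorems \ref{Theo: general} and \ref{Theo: rounding} and Their Corollaries}

\begin{proof}[Proof of Theorem \ref{Theo: rounding}]
 We have $m \le 17/\sigma^2$ and $\Phi = 576t/\sigma^4$. By Proposition \ref{Prop: step 4}(a), every part has conductance at most $2 \cdot 17^2 \cdot 576 \cdot 144\, t/\sigma^{10} < 5 \cdot 10^7\, t/\sigma^{10}$.

 It remains to count the parts. Let $n_0$ be the total number of parts in resolved cells, and let $n_1$ be the number of full cells. The output has $n_0 + mn_1$ members. For each $T \in \TC$, write
 \begin{equation*}
  \one_T = a_T + b_T + e_T,
 \end{equation*}
 where the three terms are defined as follows.
 \begin{itemize}
  \item $a_T$ is the sum of $\one_P$ over the parts $P$ of resolved cells with $\mu(P \cap T) > \mu(P)/2$.
  \item $b_T$ is the sum of $\one_{A \cap T}$ over the full cells $A$ with $\mu(A) \le \mu(T)$.
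  \item $e_T$ is the remainder. It takes values in $\{-1,0,1\}$, and we denote its support by $E_T$.
 \end{itemize}
 Let $p_T$ be the weights of Proposition \ref{Prop: step 2}.

 We first bound the contribution of the functions $e_T$. On a part $P$ of a resolved cell, $E_T$ has volume $\min\{\mu(P \cap T), \mu(P \setminus T)\}$. By Proposition \ref{Prop: step 4}(b), these volumes add up to at most
 \begin{equation*}
  \sum_A \frac{c_A(T)}{\Phi} \le \frac{\partial(T)}{\Phi} \le \epsilon\mu(T).
 \end{equation*}
 Outside the resolved cells, $E_T$ consists of nodes of $T$ that lie in no cell of volume at most $\mu(T)$. Proposition \ref{Prop: step 3}(b) therefore gives $\mu(E_T) \le 3\epsilon\mu(T)$.

 Next, fix a node $v$. If $v \in E_T \setminus T$, then $v$ lies in a part $P$ of a resolved cell and $\mu(P \cap T) > \mu(P)/2$. By (\ref{Eq: packing}), the sets $T$ with this property have total weight at most $2\sum_T p_T\,\mu(P \cap T)/\mu(P) \le 2$. The sets containing $v$ have total weight at most $1$. Hence $\sum_{T : v \in E_T} p_T \le 3$. For every function $f$, the Cauchy--Schwarz inequality now yields
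 \begin{equation} \label{Eq: error}
  \sum_T p_T \frac{\ip{e_T}{f}^2}{\mu(T)}
  \le 3\epsilon \sum_T p_T \sum_{v \in E_T} d_v f(v)^2
  \le 9\epsilon\|f\|^2 = \frac{\sigma^2}{16}\|f\|^2.
 \end{equation}

 For the functions $b_T$, we use $\mu(A) \le \mu(T)$ and then (\ref{Eq: packing}) to obtain
 \begin{equation} \label{Eq: trace}
  \sum_T p_T \frac{\|b_T\|^2}{\mu(T)}
  \le \sum_{A \text{ full}} \ \sum_T p_T \frac{\mu(A \cap T)}{\mu(A)} \le n_1.
 \end{equation}

 If $\ell \le n_0$, there is nothing more to prove. Otherwise, choose orthonormal functions $h_1, \ldots, h_{\ell - n_0}$ in $U$ that are orthogonal to the indicators of the $n_0$ parts of resolved cells. Each $h_j$ is orthogonal to every $a_T$. By (\ref{Eq: frame}), (\ref{Eq: error}) and the triangle inequality,
 \begin{equation*}
  \Bigl( \sum_T p_T \frac{\ip{b_T}{h_j}^2}{\mu(T)} \Bigr)^{1/2} \ge \frac{\sigma}{2} - \frac{\sigma}{4} = \frac{\sigma}{4}.
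 \end{equation*}
 Square this inequality and sum over $j$. Bessel's inequality and (\ref{Eq: trace}) give $(\ell - n_0)\sigma^2/16 \le n_1$. Since $m \ge 16/\sigma^2$, we conclude that $\ell \le n_0 + mn_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Coro: characterization}]
 The kernel (\ref{Eq: ideal}) gives the first inequality. Theorem \ref{Theo: rounding} with $\sigma = 1/2$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo: general}]
 If $G$ has at least $\ell$ connected components, return $\ell$ of them. Otherwise $\rho_k(G) \ge \omega$ for every $k \ge \ell$. Run KERN for each $\sigma \in \{1, 1/2, 1/4, \ldots\}$ with $\sigma \ge \omega/2$, and keep $\ell$ clusters from each run that passes Step 1. Add a family of $\ell$ singletons to these candidates, and return the candidate whose largest conductance is smallest.

 Note that $\sigma_* \le 1$. If $\sigma_* < \omega$, then $\sigma_*^{-10}\rho_k(G) \ge 1$ and the singletons suffice. If $\sigma_* \ge \omega$, one of the values tried lies in $[\sigma_*/2, \sigma_*]$. For that value, the claim follows from Proposition \ref{Prop: step 1} and Theorem \ref{Theo: rounding}.
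\end{proof}

\begin{proof}[Proof of Corollary \ref{Coro: regimes}]
 We may assume that $\rho_k(G) > 0$. For (a), take $r = k$ and $\ell = \lceil (1 - 1/\Upsilon_0 - \xi)k \rceil$, which we may assume to be positive. Then $\sigma_* \ge (k(1 - 1/\Upsilon_0) - \ell + 1)/k \ge \xi$. For (b), we have $\sigma_* \ge (k-\ell+1)/(3(r-\ell+1))$, and we take $\ell = k$ and $\ell = \lceil (1-\xi)k \rceil$, respectively.
\end{proof}

\subsection{Proof of Theorem \ref{Theo: main}}

The case $\ell = r = k$ of Theorem \ref{Theo: general} already bounds the largest conductance. To treat all symmetric norms at once, we combine the outputs for different $\ell$ by an exchange argument. We say that a cluster $A$ \emph{survives} in a family if some member of the family is a subset of $A$ with conductance at most $\phi(A)$.

\begin{lemm} \label{Lemm: exchange}
 Let $\tau > 0$ and $a \le b$. Let $\AC$ be an $a$-family and $\BC$ a $b$-family, both with conductances at most $\tau$. In polynomial time one can find a $b$-family with conductances at most $5\tau$ in which all but at most $b-a$ members of $\AC$ survive.
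\end{lemm}
\begin{proof}
 First replace each $A \in \AC$ by a nonempty subset of minimum conductance. Such a subset is computable by parametric minimum cuts \cite{Lan04}. For $X \subseteq A$ we then have $\partial(A \setminus X) \ge \phi(A)\mu(A \setminus X)$. Since $\partial(A \setminus X) = \partial(A) - w(X, V \setminus A) + w(X, A \setminus X)$, it follows that
 \begin{equation} \label{Eq: trimmed}
  w(X, V \setminus A) \le \tau\mu(X) + w(X, A \setminus X).
 \end{equation}

 Call $A$ \emph{splittable} if there is a $B \in \BC$ for which $A \cap B$ and $A \setminus B$ are nonempty and
 \begin{equation*}
  w(A \cap B, A \setminus B) \le 2\tau\min\{\mu(A \cap B), \mu(A \setminus B)\}.
 \end{equation*}
 By (\ref{Eq: trimmed}), both pieces then have conductance at most $5\tau$. If at least $b-a$ members of $\AC$ are splittable, we split exactly $b-a$ of them and are done.

 Otherwise, keep only the members that are not splittable. Let $a'$ be their number and $Z$ their union. Each kept $A$ has more than half of its volume in at most one member of $\BC$. Hence at least $b-a'$ members $B$ satisfy $\mu(A \cap B) \le \mu(A)/2$ for every kept $A$. For such a $B$, the fact that the kept sets are not splittable gives
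 \begin{equation*}
  \mu(B \cap Z) \le \sum_{A \text{ kept}} \frac{w(A \cap B, A \setminus B)}{2\tau} \le \frac{\partial(B)}{2\tau} \le \frac{\mu(B)}{2}.
 \end{equation*}
 Moreover, (\ref{Eq: trimmed}) with $X = A \cap B$ shows that
 \begin{equation*}
  \partial(B \setminus Z) \le w(B \setminus Z, V \setminus B) + \sum_{A \text{ kept}} \bigl( \tau\mu(A \cap B) + w(A \cap B, A \setminus B) \bigr) \le \partial(B) + \tau\mu(B).
 \end{equation*}
 Thus $\phi(B \setminus Z) \le 4\tau$. Adding $b-a'$ of these sets to the kept ones gives the required family.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo: main}]
 If $G$ has at least $k$ connected components, we take $k$ of them as the family. Suppose instead that it has $k_0 < k$ components. For $\ell = 1, \ldots, k$, let $\BC_\ell$ be the $\ell$-family given by Theorem \ref{Theo: general} with $r = k$, and let $\beta_\ell$ be its largest conductance. Note that $\beta_\ell = 0$ exactly when $\ell \le k_0$. For $0 \le 2i < k$, apply that theorem with $\ell = k-2i$ and with $k-i$ in place of $k$. Since $\rho_{k-i}(G) \le \rho_k(G)$, we have $\sigma_* \ge (i+1)\delta/(2i+1) \ge \delta/2$. Therefore
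 \begin{equation} \label{Eq: beta}
  \beta_{k-2i} \le K\rho_{k-i}(G), \quad \mbox{where } K = O(\delta^{-10}).
 \end{equation}

 Let $\AC_0$ be the family of components. For $j = 1, 2, \ldots$, set $\tau_j = 5^{j-1}\omega$, and let $k_j$ be the largest $\ell$ with $\beta_\ell \le \tau_j$. Apply Lemma \ref{Lemm: exchange} to $\AC_{j-1}$ and $\BC_{k_j}$ with $\tau = \tau_j$, and call the result $\AC_j$. Its conductances are at most $\tau_{j+1}$, so the next application is valid. Stop as soon as $\tau_j \ge 1$. The last family has $k$ members. We output it, numbered so that $\phi(A_1) \le \cdots \le \phi(A_k)$.

 At most $k - k_j$ members of $\AC_j$ are lost in later applications of the lemma. Hence at least $2k_j - k$ of them survive in the output. Now let $0 \le 4i < k$ and $\ell = k-2i$. If $\beta_\ell = 0$, take $j = 0$. Otherwise take the smallest $j \ge 1$ with $\tau_j \ge \beta_\ell$, so that $\tau_j \le 5\beta_\ell$. In both cases $k_j \ge \ell$, and the members of $\AC_j$ have conductance at most $25\beta_\ell$. Together with (\ref{Eq: beta}), this gives
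 \begin{equation} \label{Eq: profile}
  \phi(A_{k-4i}) \le 25K\rho_{k-i}(G).
 \end{equation}

 Number an arbitrary $k$-family so that $\phi(S_1) \le \cdots \le \phi(S_k)$. Then $\rho_{k-i}(G) \le \phi(S_{k-i})$. Write $(\phi(A_1), \ldots, \phi(A_k))$ as a sum of four vectors by grouping the indices modulo $4$. By (\ref{Eq: profile}) and monotonicity, each of the four is dominated coordinatewise by a permutation of $25K(\phi(S_1), \ldots, \phi(S_k))$. This proves the bound for every symmetric norm, with the factor $100K$.

 To obtain a partition, add all unassigned nodes to a member $A_j$ of largest volume. The enlarged cluster has cut weight at most $\sum_{i \neq j}\partial(A_i)$, and hence conductance at most $\sum_{i \neq j}\phi(A_i)$. The normalized cut is thus at most $2\sum_i \phi(A_i)$, and the bound for the $\ell_1$ norm completes the proof.
\end{proof}

\section{Connection with Small-Set Expansion} \label{Sec: hardness}

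The Small-Set Expansion Hypothesis of Raghavendra and Steurer \cite{Rag10} states that for every $\zeta > 0$ there is an $x > 0$ for which the following problem is NP-hard. Given a graph, distinguish the case where some cluster of volume $x\mu(V)$ has conductance at most $\zeta$ from the case where all such clusters have conductance at least $1 - \zeta$.

We use the hypothesis through the main theorem of Raghavendra, Steurer and Tulsiani \cite{Rag12}. Let $g_\zeta(x)$ be the minimum conductance of a set of measure $x$ in the Gaussian noise graph with correlation $1 - \zeta/2$. Under the hypothesis, for every $q \ge 2$ and all small $\zeta, \gamma > 0$, they showed that the following two cases are NP-hard to distinguish for a graph of total volume $1$. In the first, there is a partition into $q$ clusters of volume $1/q$ and conductance at most $\zeta + o(\zeta)$. In the second, every cluster satisfies $\phi(S) \ge g_\zeta(\mu(S)) - \gamma/\mu(S)$. The value $g_\zeta(x)$ is attained by a half-space \cite{Bor85}, so it is at least $c_\beta\sqrt{\zeta}$ for $x \in [\beta, 1-\beta]$, with $c_\beta > 0$. Taking $\gamma = \zeta$ and $\eta = 2\zeta$ gives the form that we need.

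\begin{prop}[From \cite{Rag12}] \label{Prop: SSE}
 Assume the Small-Set Expansion Hypothesis. Fix $q \ge 2$, $0 < \beta < 1/2$ and $K > 0$. For every sufficiently small $\eta > 0$, it is NP-hard to distinguish the following cases for a graph $H$ of total volume $1$.
 \begin{itemize}
  \item {\normalfont (Yes)} $H$ has a $q$-way partition into clusters of volume $1/q$ and conductance at most $\eta$.
  \item {\normalfont (No)} $H$ has no cluster with volume in $[\beta, 1-\beta]$ and conductance at most $K\eta$.
 \end{itemize}
\end{prop}

Call a cluster with volume in $[\beta, 1-\beta]$ and conductance at most $K\eta$ a \emph{witness}. A polynomial-time procedure that finds a witness in every Yes instance distinguishes the two cases, because we can run it with a clock and check its output. Below, $V$, $w$, $d_u$, $\mu$ and $\partial$ refer to $H$, and $\partial'$ denotes cut weights in the graph built from $H$. All constants may be taken rational.

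\begin{proof}[Proof of Theorem \ref{Theo: hardness}(a)]
 Suppose that such an algorithm exists. Increasing $\Upsilon_0$ only restricts its inputs, so we may assume that $\Upsilon_0 \ge 1$. Put
 \begin{equation*}
  \xi = \frac{1}{\Upsilon_0} - \frac{q-1}{q} > 0, \qquad b = 4C, \qquad \beta = \frac{\xi}{2qb}, \qquad K = \frac{4C}{\xi}.
 \end{equation*}
 Choose $\eta$ in Proposition \ref{Prop: SSE} so small that $a = \eta/\xi$ satisfies $a(1+b) \le 1/2$. Let $H$ be a Yes instance with more than $q$ nodes, and let $\{S_1, \ldots, S_q\}$ be its partition.

 We create the gap by adding a light complete graph to $H$. For $Z \subseteq V$, let $H_Z$ be the graph on $V$ in which distinct nodes $u$ and $v$ have the weight
 \begin{equation*}
  \frac{w(u,v)}{2} + a\,d_u d_v \cdot \begin{cases} 1+b & \mbox{if } u \in Z \mbox{ or } v \in Z, \\ 1 & \mbox{otherwise.} \end{cases}
 \end{equation*}
 Add loops so that each node $u$ has degree $d_u$, which is possible because $a(1+b) \le 1/2$. The energy of $f$ in $H_Z$ is at least
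 \begin{equation*}
  a\sum_{u<v} d_u d_v (f(u)-f(v))^2 = a\bigl(\|f\|^2 - \ip{f}{\one_V}^2\bigr).
 \end{equation*}
 Hence the second eigenvalue of $H_Z$ is at least $a$. If $\mu(Z) < \beta$, the conductance of $S_i$ in $H_Z$ is at most
 \begin{equation*}
  \frac{\eta}{2} + a\,\frac{q-1}{q} + qab\,\mu(Z) \le a\Bigl( \frac{q-1}{q} + \xi \Bigr) = \frac{a}{\Upsilon_0}.
 \end{equation*}

 Let $G$ be the disjoint union of $s$ copies of $H_Z$ and $e$ isolated nodes with loops. Then $\lambda_{k+1} \ge a$ and $\phi_k(G) \le a/\Upsilon_0$. The assumed algorithm therefore returns $s+e+1$ disjoint clusters of conductance at most $Ca$. Each of them meets some component of $G$ in a cluster of conductance at most $Ca$. Since $G$ has $s+e$ components, two of these intersections lie in the same component, which must be a copy of $H_Z$. The smaller of the two is a cluster $X \subseteq V$ with $\mu(X) \le 1/2$ and
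 \begin{equation*}
  Ca\,\mu(X) \ge \partial'(X) \ge \frac{\partial(X)}{2} + \frac{ab}{2}\,\mu(X \cap Z).
 \end{equation*}
 It follows that $\mu(X \cap Z) \le \mu(X)/2$, and hence that $\partial(X) \le 4Ca\,\mu(X \setminus Z)$.

 Start with $Z = \emptyset$. While $\mu(Z) < \beta$, compute $X$ as above and replace $Z$ by $Z \cup X$. Each round adds a node and preserves the inequality $\partial(Z) \le 4Ca\,\mu(Z) = K\eta\,\mu(Z)$. At the end, $\beta \le \mu(Z) \le \beta + 1/2 \le 1 - \beta$. Thus $Z$ is a witness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo: hardness}(b)]
 Take an integer $k = q \ge 12C + 1$, and apply Proposition \ref{Prop: SSE} with $\beta = 1/q$, $K = 6C$ and $\eta \le 1$. Let $M = \max\{2, \Upsilon_0\}$. Form $G$ from a Yes instance $H$ by adding terminals $z_1, \ldots, z_q$. Join each terminal to each $u \in V$ with weight $\eta d_u/q$, and give it a loop that makes its degree $M$.

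 In $G$, a fraction $\eta/(1+\eta) \ge \eta/2$ of the degree of each node of $V$ goes to the terminals. Hence every cluster without a terminal has conductance at least $\eta/2$. Likewise, every nonzero function vanishing on the terminals has Rayleigh quotient at least $\eta/2$. These functions form a subspace of codimension $k$, so $\lambda_{k+1} \ge \eta/2$. For $X \subseteq V$, we have
 \begin{equation} \label{Eq: terminal}
  \partial'(X \cup \{z_i\}) = \partial(X) + \frac{\eta}{q}\bigl( 1 - \mu(X) + (q-1)\mu(X) \bigr).
 \end{equation}
 Adding one terminal to each cluster of the Yes partition shows that $\phi_k(G) \le 3\eta/(qM)$. Therefore $\Upsilon \ge qM/6 \ge \Upsilon_0$.

 Suppose that an algorithm returns a $k$-way partition of $G$ with conductances at most $3C\eta/(qM)$. This is less than $\eta/2$, so every cluster contains a terminal. The clusters thus have the form $X_i \cup \{z_i\}$, where the sets $X_i$ cover $V$. Each cluster has volume at most $M + 2 \le 2M$ in $G$, and hence cut weight at most $6C\eta/q$. Choose $i$ with $\mu(X_i) \ge 1/q$. By (\ref{Eq: terminal}), we have $\partial(X_i) \le 6C\eta\,\mu(X_i)$ and $\mu(X_i) \le 6C/(q-1) \le 1/2$. Thus $X_i$ is a witness.
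\end{proof}

\section{Discussion and Future Research}

Theorems \ref{Theo: main} and \ref{Theo: hardness} place the threshold for constant-factor approximation at $\Upsilon = 2$. The algorithmic half is unconditional, whereas the lower bounds depend on the Small-Set Expansion Hypothesis. Our guarantees concern conductance: near the threshold, we do not claim that the output is close to a particular optimal family. We have not optimized the constants or tested KERN experimentally. Three questions seem worth pursuing.

\begin{itemize}
 \item What is the best approximation factor as $\Upsilon$ decreases to $2$, and what happens at $\Upsilon = 2$ itself? We do not expect the exponent $10$ to be optimal.

 \item For $1 < \Upsilon < 2$, our bounds on the fraction of clusters that can be found meet only at the left limits of the points $q/(q-1)$. What is the optimal fraction between these points?

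 \item KERN solves a convex program with $\Theta(n^2)$ variables. Theorem \ref{Theo: rounding} accepts any smooth kernel, so a faster construction of one would give a faster clustering algorithm. Can the threshold be reached in nearly linear time?
\end{itemize}

\appendix
\section*{Appendix \quad Proof of Theorem \ref{Theo: large gap}}

Write $\rho = \rho_k(G)$, which we may assume to be positive, and let $\{S_1, \ldots, S_k\}$ attain it. Theorem \ref{Theo: general} with $\ell = r = k$ gives a $k$-family $\{A_1, \ldots, A_k\}$ whose largest conductance $\alpha$ satisfies $\rho \le \alpha = O(\rho)$. Compute a number $\beta$ between $2\alpha/\lambda_{k+1}$ and $4\alpha/\lambda_{k+1}$, so that $\beta = O(1/\Upsilon_*)$. If $\beta > 1/800$, then $\Upsilon_* = O(1)$ and this family already meets the claimed bound. Assume from now on that $\beta \le 1/800$.

We first match the two families. Let $P_A$ and $P_S$ be the orthogonal projections onto the spans of their indicators. Two orthogonal projections $P$ and $P'$ of equal rank satisfy $\|P - P'\| = \|(I - P')P\|$ in operator norm \cite[Section 2.5]{Gol13}. By Lemma \ref{Lemm: structure}, both $P_A$ and $P_S$ are within $\sqrt{\beta}$ of $\Pi_k$. Hence $\|P_S\one_{A_i}\|^2 \ge (1 - 4\beta)\mu(A_i)$, that is,
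\begin{equation} \label{Eq: overlap}
 \sum_j \frac{\mu(A_i \cap S_j)}{\mu(A_i)} \cdot \frac{\mu(A_i \cap S_j)}{\mu(S_j)} \ge 1 - 4\beta.
\end{equation}
The first factors sum to at most $1$, so each $A_i$ contains at least a $1 - 4\beta$ fraction of the volume of some $S_j$. Different indices $i$ give different indices $j$, and we renumber so that $j = i$. For $j \neq i$, the second factor in (\ref{Eq: overlap}) is then at most $4\beta$. Consequently,
\begin{equation} \label{Eq: matched}
 \mu(A_i \cap S_i) \ge (1 - 8\beta)\mu(A_i) \quad \mbox{and} \quad \mu(S_i) \le \frac{\mu(A_i)}{1 - 4\beta}.
\end{equation}

Now solve the linear program that minimizes $t$ over functions $x_1, \ldots, x_k \ge 0$ subject to
\begin{equation*}
 \sum_i x_i \le \one_V, \qquad \ip{x_i}{\one_{A_i}} \ge (1 - 8\beta)\mu(A_i), \qquad \TV(x_i) \le t\mu(A_i) \qquad (i = 1, \ldots, k).
\end{equation*}
By (\ref{Eq: matched}), the choice $x_i = \one_{S_i}$ shows that the optimal value satisfies $t \le \rho/(1 - 4\beta)$. Put $\theta = \sqrt{8\beta} \le 1/10$. By (\ref{Eq: coarea}), there is an $s_i \in [\theta, 1 - \theta]$ for which $X_i = \{v : x_i(v) > s_i\}$ satisfies $\partial(X_i) \le t\mu(A_i)/(1 - 2\theta)$. Let $C_i = \{v \in A_i : x_i(v) > 1 - \theta\}$. Markov's inequality gives $\mu(C_i) \ge (1 - \theta)\mu(A_i)$. The set $C_i$ lies in $X_i$ and is disjoint from every other $X_j$.

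Finally, process each pair $i < j$ once. Cut functions satisfy
\begin{equation*}
 \partial(X_i \setminus X_j) + \partial(X_j \setminus X_i) \le \partial(X_i) + \partial(X_j).
\end{equation*}
Hence we can remove $X_i \cap X_j$ from one of the two sets without increasing its cut weight. The sets only shrink, and each $X_i$ continues to contain $C_i$. We end with a $k$-family whose conductances are at most
\begin{equation*}
 \frac{\rho}{(1 - 4\beta)(1 - 2\theta)(1 - \theta)} = \bigl(1 + O(\Upsilon_*^{-1/2})\bigr)\rho.
\end{equation*}
This proves the theorem. \qed

\end{document}
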